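# The Limits of Overfitting Inference with Dependent Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee (2026) shows that an overfitted first stage can attain oracle efficiency in the factor instrumental variables (IV) model with independent observations. The result requires $p/n\to\infty$ and $p=o(n\psi)$, where $n$ is the sample size, $p$ the number of instruments and $\psi$ the factor strength. This paper determines how far it extends to dependent observations. We study a Gaussian model with $p/n\to\infty$ and a fixed, known number of factors. The covariance of the instrument noise across observations is unknown, with eigenvalues in $[a,b]$, $a<b$. We show that the oracle variance is uniformly attainable if and only if $p=o(n\psi)$. If the structural errors may also be dependent, however slightly, we obtain the exact minimax efficiency. Let $\theta=\lim n\psi/\{(b-a)p\}$. For $\theta<1$, no estimator is uniformly consistent. For $\theta>1$, the best efficiency relative to the oracle is $(1+\sqrt{1-\theta^{-2}})/2$, so efficiency jumps from zero to one half at the threshold. The principal components IV estimator attains the bound. In contrast, we construct a design in which benign overfitting gives an inconsistent estimator for every data-independent split of the sample into halves, even with strong factors.

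## 1 Introduction

A regression that fits its sample exactly can still predict well. When there are many more regressors than observations, the fitted noise is spread over many directions that have little effect on a new observation (Bartlett et al. (2020); Hastie et al. (2022)). Factor models are a natural setting for this phenomenon, because their idiosyncratic components supply such directions (Liao et al. (2023)).

Lee (2026) turns this property into a method of inference. In the factor IV model of Bai and Ng (2010) and Kapetanios and Marcellino (2010), Lee fits the first stage by ridgeless regression on one half of the sample and estimates the structural parameter on the other. Suppose that there are few controls, that $p/n\to\infty$, and that $p=o(n\psi)$, which is Assumption 4(ii) of that paper. The estimator is then as efficient as an oracle that observes the factors. The analysis takes the instrument noise to be i.i.d., a restriction that Lee acknowledges to be strong.

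How much of this conclusion survives when the noise is correlated across observations? Observations are often cities or time periods, and approximate factor models commonly restrict their dependence through eigenvalue bounds (e.g., Ahn and Horenstein (2013)). We answer the question in a Gaussian model with $p/n\to\infty$ and a fixed, known number of factors. The noise in each instrument has an unknown $n\times n$ covariance matrix with eigenvalues in $[a,b]$. The instruments remain independent of the structural errors, so all of them are valid.

Our first contribution is an exact efficiency bound. Let $\theta=\lim n\psi/\{(b-a)p\}$, and allow the covariance of the structural errors to differ from the i.i.d. form by an arbitrarily small fixed amount. The minimax efficiency relative to the oracle is

$$
e(\theta)=\begin{cases}0, & \theta<1,\\[2pt] \tfrac12\big(1+\sqrt{1-\theta^{-2}}\big), & \theta>1.\end{cases}\tag{1}
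$$

Below the threshold, no estimator is uniformly consistent. Just above it, root-$n$ estimation is possible with about twice the oracle variance. The IV estimator based on principal component analysis (PCA) attains the bound.

Second, Lee's condition $p=o(n\psi)$ is necessary for uniform oracle efficiency whenever $a<b$. This holds for all estimators, and it holds even if the structural errors are i.i.d.

Third, when both kinds of dependence are present, overfitting can fail under that same condition. We compute the asymptotic bias of any benignly overfitted first stage when the noise and the errors share a dependence pattern. It is familiar that folds should respect clusters (Chiang et al. (2022)). In our example, however, every data-independent division into halves gives a nonvanishing bias, while the PCA estimator attains the oracle bound.

This paper is related to the literature on weak factors. Onatski (2012) describes the inconsistency of PCA, and Bai and Ng (2023) and Choi and Yuan (2024) give sufficient conditions for its validity. Lyu and Yuan (2025) improve on it by temporal weighting. Cai and Zhang (2018) and Zhu (2019) derive minimax rates for low-rank and factor models. For many instruments, Chioda and Jansson (2009) obtain efficiency bounds and Mikusheva and Sun (2022) obtain an identification threshold, both with independent observations. To our knowledge, no exact minimax variance was available for factor IV estimation under unknown dependence.

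The second line of (1) is the constant in the $\sin2\Theta$ theorem of Davis and Kahan (1970), which yields our upper bound. That inequality is known to be sharp for a perturbation chosen after seeing the signal (see Seelmann (2013)). This does not give a statistical lower bound. Here the noise covariance is fixed before the factors are drawn, and an estimator may use every eigenvector of the instruments together with the endogenous variable.

Our lower bound uses a spiked matrix with rotationally invariant noise, whose leading eigenvector is described by Benaych-Georges and Nadakuditi (2011). The polynomial $q$ in our proof comes from that literature. It appears in Barbier et al. (2024), who predict the Bayes risk by the replica method, and in Dudeja et al. (2024), who prove optimality within a class of algorithms. We use it to prove local asymptotic normality for the structural parameter, which gives a bound for all estimators.

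Section 2 introduces the model and the estimators, and Section 3 states the results. Section 4 discusses their practical implications and Section 5 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. A prime denotes a transpose and a dot denotes a derivative. Functions act on symmetric matrices through their eigenvalues. For vectors and matrices, $O_P$ and $o_P$ refer to the norm.

## 2 The Model and Estimation

### 2.1 The Oracle Model

We observe $Y,D\in\mathbb R^n$ and an $n\times p$ matrix $Z$ generated by

$$
Y=D\alpha+\epsilon_y,\qquad D=F\rho+\epsilon_d,\qquad Z=F\Lambda'+U.\tag{2}
$$

The $n\times J$ matrix $F$ contains the latent factors, $\Lambda$ is the $p\times J$ matrix of loadings, and $\alpha\in\mathbb R$ is the parameter of interest. The oracle estimator is two-stage least squares with instruments $F$.

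This is Lee's model without controls. With nonrandom controls of rank $r$, rotating the data onto their orthogonal complement gives (2) with $n-r$ observations, so our upper bound carries over.

### 2.2 Issues with Dependent Observations

Suppose that each column of $U$ has covariance matrix $T$. When $p\gg n$,

$$
ZZ'/p\approx F\Lambda'\Lambda F'/p+T.
$$

Averaging over instruments removes sampling noise but leaves $T$. If $T$ is a multiple of the identity, it does not affect the eigenvectors. Otherwise a signal of size $n\psi/p$ competes with the spread $b-a$ of the eigenvalues of $T$. Their ratio is $\theta$.

### 2.3 The Estimation

Let $\hat P$ be the projection onto the $J$ leading eigenvectors of $ZZ'$. The PCA estimator of Bai and Ng (2010), in two-stage least squares form, is

$$
\hat\alpha_{PCA}=\frac{D'\hat PY}{D'\hat PD}.
$$

For sample splitting, divide the observations into two halves, indexed by subscripts 1 and 2. Given a first-stage coefficient $\hat\beta_2$ computed from $(D_2,Z_2)$, let

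$$
\hat\alpha_1=\frac{(Z_1\hat\beta_2)'Y_1}{(Z_1\hat\beta_2)'D_1}.
$$

Define $\hat\alpha_2$ symmetrically and set $\hat\alpha_{SS}=(\hat\alpha_1+\hat\alpha_2)/2$. Lee's estimator uses the ridgeless coefficient $\hat\beta_k=Z_k'(Z_kZ_k')^{-1}D_k$.

We say that $\hat\beta_k$ *overfits benignly* if

$$
Z_k\hat\beta_k=D_k,\qquad \Lambda'\hat\beta_k-\rho=o_P(1),\qquad \hat\beta_k=o_P(1).\tag{3}
$$

The last two conditions say that it predicts an independent observation asymptotically as well as the oracle does.

## 3 Theoretical results

Fix an integer $J\ge1$, constants $0<a<b$ and $\rho_0,\sigma_y,\sigma_d>0$, and $\eta\in[0,\infty]$. Write $\Delta=b-a$ and $\epsilon=(\epsilon_y',\epsilon_d')'$. Both $p$ and $\psi>0$ depend on $n$.

**Assumption 1** (Factors). *$F$, $U$ and $\epsilon$ are mutually independent. The entries of $F$ are i.i.d. $N(0,1)$. Moreover, $\|\rho\|\ge\rho_0$ and $\Lambda'\Lambda\succeq\psi I_J$.*

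**Assumption 2** (Instrument noise). *The columns of $U$ are i.i.d. $N(0,T)$, where $aI_n\preceq T\preceq bI_n$.*

**Assumption 3** (Structural errors). *The vector $\epsilon$ is centered Gaussian, with $\mathrm{Var}(\epsilon_y)\preceq\sigma_y^2I_n$ and $\mathrm{Var}(\epsilon_d)\preceq\sigma_d^2I_n$. For some $2\times2$ matrix $\Omega$, $\|\mathrm{Var}(\epsilon)-\Omega\otimes I_n\|\le\eta$.*

**Assumption 4** (Number of instruments). *As $n\to\infty$, $p/n\to\infty$ and $n\psi/(\Delta p)\to\theta\in[0,\infty]$.*

Assumption 2 does not give the researcher an ordering or clustering of the observations. In Assumption 3, $\eta=0$ gives i.i.d. structural errors, and $\eta=\infty$ leaves only the variance bounds. In Assumption 4, $\theta=\infty$ is Lee's condition $p=o(n\psi)$.

Let $\mathcal P_n$ be the set of values of $(\alpha,\rho,\Lambda,T,\mathrm{Var}(\epsilon))$ allowed by Assumptions 1 to 3. IV estimators may have no moments, so we use truncated quadratic loss:

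$$
\mathcal R_n(M)=\inf_{\hat\alpha}\sup_{\mathcal P_n}E\min\{n(\hat\alpha-\alpha)^2,M\}.
$$

The infimum is over all functions of $(Y,D,Z)$. The lower and upper minimax variances are

$$
\underline\Sigma=\lim_{M\to\infty}\liminf_{n}\mathcal R_n(M),\qquad \overline\Sigma=\lim_{M\to\infty}\limsup_{n}\mathcal R_n(M).
$$

The benchmark is the worst-case oracle variance $\Sigma_{FIV}=\sigma_y^2/\rho_0^2$.

**Theorem 1.** *Suppose Assumptions 1 to 4 hold with $\eta>0$ and $\theta<1$. Then*

$$
\lim_{\delta\downarrow0}\ \liminf_n\ \inf_{\hat\alpha}\ \sup_{\mathcal P_n}P(|\hat\alpha-\alpha|\ge\delta)=1.
$$

The failure occurs although the factors are strongly relevant for $D$, and although $\psi$ diverges when $\theta>0$. The proof builds $T$ from many vectors that are exchangeable with the true factor. The first-stage signal is then spread over order $n$ eigenvectors of $ZZ'$. Along those eigenvectors, a small change in the error covariance imitates a change in $\alpha$.

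**Theorem 2.** *Suppose Assumptions 1 to 4 hold with $\eta>0$ and $1<\theta\le\infty$. Then*

$$
\underline\Sigma=\overline\Sigma=\frac{\Sigma_{FIV}}{e(\theta)}=\frac{\sigma_y^2}{\rho_0^2}\cdot\frac{2}{1+\sqrt{1-\theta^{-2}}}.
$$

*The estimator $\hat\alpha_{PCA}$ attains this value.*

The bound does not depend on $\eta$, $\sigma_d$ or $J$, and the estimator requires only $J$. The upper bound does not need normality: Lemma A.3 proves it under eigenvalue and second-moment conditions.

For finite $\theta$, the least favorable $T$ has about a fraction $(\theta-1)/(2\theta)$ of its eigenvalues near $b$. Almost all the others are near $a$, and a thin layer fills the interval between. A share $e(\theta)$ of the factor appears in the leading eigenvector. The rest is spread over order $n$ eigenvectors. Changes of size $O(n^{-1/2})$ in the error covariance make that remainder useless for estimating $\alpha$.

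The next result also covers i.i.d. structural errors.

**Theorem 3.** *Suppose Assumptions 1 to 4 hold with any $\eta\ge0$. If $\theta=\infty$, then $\underline\Sigma=\overline\Sigma=\Sigma_{FIV}$. If $\theta<\infty$, then $\underline\Sigma>\Sigma_{FIV}$.*

Thus no estimator can weaken $p=o(n\psi)$ once the instrument noise may be dependent in the sense of Assumption 2. The restriction $a<b$ matters. With i.i.d. noise, the factor space can be recovered under the weaker condition $\psi\gg\sqrt{p/n}$ (Cai and Zhang (2018)).

We now turn to overfitting. For a given split, let $T_{kl}$ denote the blocks of $T$. Put

$$
\chi_1=\frac2n\operatorname{tr}(T_{12}T_{22}^{-1}T_{21}),\qquad \chi_2=\frac2n\operatorname{tr}(T_{21}T_{11}^{-1}T_{12}).
$$

**Theorem 4.** *Suppose Assumptions 1, 2 and 4 hold with $\theta=\infty$ and $\rho$ fixed. Let $\epsilon\sim N(0,\Omega\otimes T)$ for a fixed covariance matrix $\Omega$. Let the split be independent of the data; it may depend on $T$.*

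*(i) The ridgeless coefficients satisfy (3).*

*(ii) For any coefficients satisfying (3) and $k=1,2$,*

$$
\hat\alpha_k-\alpha=\frac{\Omega_{yd}\,\chi_k}{\|\rho\|^2+\Omega_{dd}\,\chi_k}+o_P(1).
$$

*(iii) Let $n$ run through the powers of two, and let $\mathcal H_n$ be the symmetric Sylvester–Hadamard matrix. Take $T=\frac{a+b}2(I_n+\phi\,\mathcal H_n/\sqrt n)$ with fixed $0<\phi\le\Delta/(a+b)$. Then $\chi_k\ge(a+b)\phi^2/8$ for every split. Hence, if $\Omega_{yd}\neq0$, $\hat\alpha_{SS}$ is inconsistent for any coefficients satisfying (3).*

In part (iii), all correlations between distinct observations are $O(n^{-1/2})$, and the factors may be arbitrarily strong. For any $\eta>0$, the design belongs to $\mathcal P_n$ when $\phi$ is small, $b\Omega_{yy}\le\sigma_y^2$ and $b\Omega_{dd}\le\sigma_d^2$.

The bias comes from interpolation itself. An exact fit stores the first-stage error in $U_2\hat\beta_2$. Because $U_1$ is correlated with $U_2$, that error reappears in the fitted values for the other half. Adding instruments does not reduce it.

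## 4 Practical recommendations

When the dependence is unknown, the ratio $p/n$ is a poor guide to the value of additional instruments. Uninformative instruments whose noise has covariance $T$ increase $p$ without increasing $\psi$, and so reduce $\theta$. The cost is small at first: $e(\theta)$ is about $0.99$ at $\theta=5$ and $0.93$ at $\theta=2$, and it equals $0.80$ at $\theta=1.25$. It then falls to one half, and uniform consistency is lost below $\theta=1$.

The leading principal components also protect against a bias that sample splitting need not remove. When the factors are well separated from the noise, a large gap between $\hat\alpha_{SS}$ and $\hat\alpha_{PCA}$ is therefore a reason to examine dependence across the folds.

## 5 Conclusion

In the Gaussian factor IV model with $p/n\to\infty$ and unknown dependence in the instrument noise, $p=o(n\psi)$ is the exact condition for uniform oracle efficiency. If the structural errors may also be dependent, the minimax efficiency is (1), PCA attains it, and benign overfitting can be inconsistent. We have not treated the boundary $\theta=1$. For $\eta=0$ and finite $\theta$, we prove a strict efficiency loss but do not find its size. Our lower bounds also do not cover models with known clusters or a known mixing structure.

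## A Proofs for Section 3

We use three published results.

**Fact 1** (Davidson and Szarek (2001)). For an $m\times k$ standard Gaussian matrix with $m\le k$, all singular values are within $\sqrt m+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

**Fact 2** (Borot and Guionnet (2013), Theorem 1.1 and Proposition 2.1). Let $V$ be a polynomial of positive even degree with positive leading coefficient. Let the real symmetric $n\times n$ matrix $B$ have density proportional to $\exp\{-\frac n2\operatorname{tr}V(B)\}$. Suppose that $\mu$ is a probability measure with support $[t_-,t_+]$, and that $V(t)-2\int\log|t-s|\,d\mu(s)$ is constant on this interval and strictly larger elsewhere. Then, in probability, the empirical eigenvalue distribution of $B$ converges to $\mu$ and its extreme eigenvalues converge to $t_\pm$.

**Fact 3** (local asymptotic minimax theorem; van der Vaart and Wellner (1996), Theorem 3.11.5). Suppose that, under $P_{n,0}$ and for each $\tau\in\mathbb R$,

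$$
\log\frac{dP_{n,\tau}}{dP_{n,0}}=\tau X_n-\frac{\tau^2\mathcal I}2+o_P(1),\qquad X_n\xrightarrow{d}N(0,\mathcal I),\quad \mathcal I>0.
$$

We then say that the experiment is locally asymptotically normal (LAN) with information $\mathcal I$. For any, possibly randomized, estimators $\hat\tau_n$, and with $X\sim N(0,1/\mathcal I)$,

$$
\sup_{\mathcal T\text{ finite}}\liminf_n\max_{\tau\in\mathcal T}E_\tau\min\{(\hat\tau_n-\tau)^2,M\}\ge E\min\{X^2,M\}.
$$

### A.1 Technical lemmas

For finite $\theta$, the lower bounds use a *reduced experiment*. Fix $\vartheta>\theta$. Draw a symmetric matrix $B$, and then draw $\epsilon\sim N(0,C_\alpha(B))$ given $B$. Let $f\sim N(0,I_n)$ be independent of $(B,\epsilon)$. The observations are

$$
K=B+\vartheta ff'/n,\qquad D=\rho_0f+\epsilon_d,\qquad Y=\alpha D+\epsilon_y.\tag{4}
$$

**Lemma A.1.** *Consider finitely many sequences of values of $\alpha$. Suppose that, with probability approaching one, $0\preceq B\preceq I$ and each $C_\alpha(B)$ satisfies Assumption 3. Then for any estimator $\hat\alpha(Y,D,Z)$ there is a randomized estimator $\tilde\alpha(Y,D,K)$ with the following property. For any uniformly bounded loss, the risk of $\tilde\alpha$ at these values is at most the maximal risk of $\hat\alpha$ over $\mathcal P_n$ plus $o(1)$.*

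*Proof.* Put a prior on the parameters of (2). Take $T=aI+\Delta B$, $\mathrm{Var}(\epsilon)=C_\alpha(B)$ and $\rho=(\rho_0,0,\dots,0)'$. Independently, give $\Lambda$ i.i.d. $N(0,\Delta\vartheta/n)$ entries. Since $\Lambda'\Lambda=(p\Delta\vartheta/n)(I_J+o_P(1))$ and $\vartheta>\theta$, the parameter lies in $\mathcal P_n$ with probability approaching one.

Write $F=(f,F_-)$. Given $(B,F,\epsilon)$ with $0\preceq B\preceq I$, the columns of $Z$ are i.i.d. centered Gaussian with covariance

$$
aI+\Delta K+\Delta\vartheta F_-F_-'/n.
$$

The matrix $F_-$ is independent of $(B,f,\epsilon)$. We can therefore simulate $Z$ from $K$ by drawing a fresh $F_-$, setting $Z=0$ if the displayed matrix is not positive semidefinite. Apply $\hat\alpha$ to the simulated data. The resulting risk is, up to $o(1)$, a prior average of risks over $\mathcal P_n$. □

The next lemma is a case of the $\sin2\Theta$ theorem of Davis and Kahan (1970). We include the standard reflection argument.

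**Lemma A.2.** *Let $A\succeq0$ have rank $J$ and nonzero eigenvalues at least $t$. Let the symmetric matrix $\Gamma$ have its eigenvalues in an interval of length $l\in(0,t)$. If $\hat P$ projects onto the $J$ leading eigenvectors of $A+\Gamma$, then $\|\hat Px\|^2\ge e(t/l)\|x\|^2$ for every $x$ in the range of $A$.*

*Proof.* After subtracting a multiple of $I$, we may assume $\|\Gamma\|\le l/2$. For $s\in[0,1]$, let $P_s$ be the leading projection of $A+s\Gamma$. By Weyl's inequality the eigenvalue gap is at least $t-l$, so $P_s$ is continuous in $s$.

The orthogonal matrix $O=2P_s-I$ commutes with $A+s\Gamma$, so $\|AO-OA\|\le l$. Since $A(I-P_0)=0$,

$$
l\ge\|AO(I-P_0)\|\ge t\|P_0O(I-P_0)\|=2t\|P_0P_s(I-P_0)\|.
$$

With $C=P_0P_sP_0$, we have $P_0P_s(I-P_0)P_sP_0=C-C^2$. Thus every eigenvalue $c$ of $C$ on the range of $A$ satisfies $(2c-1)^2\ge1-l^2/t^2>0$. These eigenvalues equal one at $s=0$. By continuity they remain at least $e(t/l)$. □

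Write $\Psi=\Lambda'\Lambda$ and $L=\Lambda\Psi^{-1/2}$.

**Lemma A.3.** *Let Assumption 4 hold with $\theta>1$. Consider any sequence of models (2), not necessarily Gaussian, such that:*

*(a) $F'F/n\xrightarrow{p}I_J$, $\|\rho\|\ge\rho_0$ and $\Psi\succeq\psi I_J$;*

*(b) the eigenvalues of $UU'/p$ lie in $[a-o_P(1),b+o_P(1)]$, and $UL=o_P(\sqrt p)$;*

*(c) $E(\epsilon_y\epsilon_y'\mid F,U)\preceq\sigma_y^2I$ and $E(\epsilon_d\epsilon_d'\mid F,U)\preceq\sigma_d^2I$.*

*Then $\limsup_nE\min\{n(\hat\alpha_{PCA}-\alpha)^2,M\}\le\Sigma_{FIV}/e(\theta)$ for every $M$. Conditions (a) to (c) hold along every sequence in $\mathcal P_n$.*

*Proof.* For the last statement, (a) and (c) are immediate. Condition (b) follows from Fact 1, $p/n\to\infty$ and $E\|UL\|_F^2\le bnJ$.

Splitting $I_p=LL'+(I_p-LL')$ gives

$$
ZZ'=\tilde F\Psi\tilde F'+N,\qquad \tilde F=F+UL\Psi^{-1/2},\qquad N=U(I_p-LL')U'.\tag{5}
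$$

By (b), $\tilde F-F=o_P(\sqrt{p/\psi})=o_P(\sqrt n)$, and the eigenvalues of $N/p$ lie in $[a-o_P(1),b+o_P(1)]$. The $J$ largest eigenvalues of $\tilde F\Psi\tilde F'/p$ are at least $(1-o_P(1))n\psi/p$. Apply Lemma A.2 with $x=\tilde F\rho$. The vector $w=\hat PF\rho$ then satisfies

$$
\|w\|^2\ge(e(\theta)-o_P(1))\,n\rho_0^2.
$$

The projection $\hat P$ has rank $J$ and is a function of $(F,U)$. By (c), $\hat P\epsilon_y$ and $\hat P\epsilon_d$ are $O_P(1)$. Therefore

$$
\sqrt n\,|\hat\alpha_{PCA}-\alpha|=\frac{\sqrt n\,|w'\epsilon_y+O_P(1)|}{\|w\|^2(1+o_P(1))}\le\frac{|w'\epsilon_y|/\|w\|}{\rho_0\sqrt{e(\theta)}}+o_P(1).
$$

By (c), $E(w'\epsilon_y/\|w\|)^2\le\sigma_y^2$. The truncated loss is bounded and uniformly continuous, so the claim follows. □

### A.2 Proof of Theorem 1

*Step 1: the prior.* Fix $\vartheta\in(\theta,1)$ and $\gamma\in(0,1)$ with $\vartheta(1+\sqrt\gamma)^2<1$. Let $k=\lceil\gamma n\rceil$. Let $H$ be an $n\times k$ standard Gaussian matrix, let $\zeta\sim N(0,I_k)$ be independent of it, and put $s=\zeta/\|\zeta\|$. Define

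$$
f=Hs,\qquad B=\frac\vartheta nH(I-ss')H',\qquad K=\frac\vartheta nHH'.
$$

Given $\zeta$, the vector $f$ is $N(0,I_n)$ and is independent of $H(I-ss')$. Hence $f$ is independent of $(B,\zeta)$, and $K=B+\vartheta ff'/n$, as (4) requires. By Fact 1, the event $\mathcal E=\{K\preceq I\}$ has probability approaching one. On $\mathcal E$ we have $0\preceq B\preceq I$. Also $\|K-B\|_F\le1$ on $\mathcal E$, because $K-B$ has rank one.

Let $\sigma_0=\sigma_y/2$. For $0\preceq A\preceq I$, set

$$
\Xi(A)=\sigma_d^2I+\frac{\rho_0^2n}{\vartheta k}A,\qquad 
C_\alpha(A)=\begin{pmatrix}\sigma_0^2I+\alpha^2\Xi(A)&-\alpha\Xi(A)\\-\alpha\Xi(A)&\sigma_d^2I\end{pmatrix}.
$$

For other $A$, set $C_\alpha(A)=\mathrm{diag}(\sigma_0^2,\sigma_d^2)\otimes I$. The norm of $\Xi(A)$ is bounded uniformly in $n$ and $A$. Since $\eta>0$, there are constants $\alpha_0,c>0$ such that, for $|\alpha|\le\alpha_0$, $C_\alpha(A)\succeq cI$ and $C_\alpha(A)$ satisfies Assumption 3. Thus Lemma A.1 applies. Let $P_\alpha$ be the law of $(H,\zeta,Y,D)$ in this reduced experiment, conditional on $\mathcal E$.

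*Step 2: a law with no information about $\alpha$.* Let $f_0=H\zeta/\sqrt k$. Define $Q_\alpha$ in the same way as $P_\alpha$, but with $D=\rho_0f_0+\epsilon_d$ and $\epsilon\sim N(0,C_\alpha(K))$. The event $\mathcal E$ depends only on $H$. Under $Q_\alpha$ and given $H$, the vector $(Y,D)$ is centered Gaussian with

$$
\mathrm{Var}(D)=\Xi(K),\qquad \mathrm{Cov}(Y,D)=\alpha\Xi(K)-\alpha\Xi(K)=0,\qquad \mathrm{Var}(Y)=\sigma_0^2I.
$$

The law $Q$ of $(K,Y,D)$ under $Q_\alpha$ therefore does not depend on $\alpha$.

*Step 3: bounded divergence.* Given $(H,\zeta)$, the vector $(Y-\alpha D,D)$ is Gaussian under both laws. The means are $(0,\rho_0f)$ and $(0,\rho_0f_0)$, and the covariances are $C_\alpha(B)$ and $C_\alpha(K)$. By the formula for the symmetrized Gaussian divergence, the conditional Kullback–Leibler divergence is at most

$$
\frac{\rho_0^2\|f-f_0\|^2}{c}+\frac{\|C_\alpha(K)-C_\alpha(B)\|_F^2}{2c^2}.
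$$

The second term is bounded on $\mathcal E$. For the first,

$$
E\|f-f_0\|^2=nE\big(1-\|\zeta\|/\sqrt k\big)^2\le nE\big(1-\|\zeta\|^2/k\big)^2=2n/k\le2/\gamma.
$$

Hence $\mathrm{KL}(P_\alpha\|Q_\alpha)\le C_*$ for a constant $C_*$, all large $n$ and all $|\alpha|\le\alpha_0$.

*Step 4: conclusion.* Fix an integer $m\ge2$. Let $\alpha_j=j\alpha_0/m$ for $j=1,\dots,m$, and let $\delta\le\alpha_0/(2m)$. The events $\mathcal A_j=\{|\tilde\alpha-\alpha_j|<\delta\}$ are disjoint, so $Q(\mathcal A_j)\le1/m$ for some $j$. For this $j$, the data processing inequality gives

$$
P_{\alpha_j}(\mathcal A_j)\log m\le C_*+\log2.
$$

By Lemma A.1, the minimax probability of an error of at least $\delta$ is at least $1-(C_*+\log2)/\log m-o(1)$. Since $m$ is arbitrary, the theorem follows. □

### A.3 Local asymptotic normality

Throughout this section, fix $\vartheta>1$. For a probability measure $\mu$ on $[0,1]$, let $G(z)=\int(z-t)^{-1}d\mu(t)$. On $(1,\infty)$, $G$ is decreasing and $1/z\le G(z)\le1/(z-1)$. So there is a unique $z_\mu\in[\vartheta,\vartheta+1]$ with $\vartheta G(z_\mu)=1$. Define

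$$
e_\mu=-\frac1{\vartheta^2\dot G(z_\mu)},
$$

the residue of $G/(1-\vartheta G)$ at $z_\mu$.

Call $\mu$ *regular* if it has density $h(t)\sqrt{(t-t_-)(t_+-t)}$ on an interval $[t_-,t_+]\subset(0,1)$, where $h$ is a polynomial that is positive on $\mathbb R$.

**Lemma A.4.** *There are regular measures $\mu$ with $e_\mu$ arbitrarily close to $e(\vartheta)$.*

*Proof.* Let $\mu_0$ put mass $(\vartheta-1)/(2\vartheta)$ at one and the rest at zero. For this measure,

$$
\frac{G(z)}{1-\vartheta G(z)}=\frac{z-(\vartheta+1)/(2\vartheta)}{(z-z_+)(z-z_-)},\qquad z_\pm=\frac{1+\vartheta\pm\sqrt{\vartheta^2-1}}2.
$$

The residue at $z_{\mu_0}=z_+$ is $\frac12+\sqrt{\vartheta^2-1}/(2\vartheta)=e(\vartheta)$.

Weak convergence of measures on $[0,1]$ implies uniform convergence of $G$ and $\dot G$ on $[\vartheta,\vartheta+1]$. Thus $e_\mu$ is weakly continuous, and it remains to approximate $\mu_0$ by regular measures.

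First approximate $\mu_0$ by a continuous density $\varphi$ with compact support in some $(t_-,t_+)$, where $0<t_-<t_+<1$. Next approximate $\{\varphi(t)/\sqrt{(t-t_-)(t_+-t)}\}^{1/2}$ uniformly on $[t_-,t_+]$ by a polynomial $h_0$. Finally, take $h$ proportional to $h_0^2+\varepsilon$ with $\varepsilon>0$ small. □

Now fix a regular $\mu$. Let $R(z)=\sqrt{(z-t_-)(z-t_+)}$, with the branch that behaves like $z$ at infinity. Let $V$ be a polynomial whose derivative $\dot V$ is the polynomial part of $2\pi hR$ at infinity. Then

$$
G=\dot V/2-\pi hR.\tag{6}
$$

Indeed, both sides are bounded and analytic off $[t_-,t_+]$, vanish at infinity, and have the same jump across this interval.

The polynomial $V$ has even degree and a positive leading coefficient. By (6), the derivative of $V(t)-2\int\log|t-s|\,d\mu(s)$ is zero on $(t_-,t_+)$. Outside the interval it equals $2\pi hR$, which is negative on the left and positive on the right. Fact 2 therefore applies. We draw $B$ from the ensemble in Fact 2, and define $K$ by (4). Set

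$$
\Pi(z)=\int\frac{\dot V(z)-\dot V(t)}{z-t}\,d\mu(t),\qquad q=1-\vartheta\dot V+\vartheta^2\Pi.
$$

Both are polynomials. Part (ii) of the next lemma is essentially Lemma 1 of Dudeja et al. (2024), specialized to this ensemble.

**Lemma A.5.** *(i) $q>0$ on $[t_-,t_+]$, and $q(z_\mu)=0$.*

*(ii) The measure $\nu=q^{-1}\mu+e_\mu\delta_{z_\mu}$ is a probability measure. For every continuous $\varphi$,*

$$
\frac1nf'\varphi(K)f\xrightarrow{p}\int\varphi\,d\nu,\qquad \frac1n\operatorname{tr}\varphi(K)\xrightarrow{p}\int\varphi\,d\mu.
$$

*All eigenvalues of $K$ are within $o_P(1)$ of the support of $\nu$.*

*(iii) $f-\vartheta\dot V(B)f=q(K)f+o_P(\sqrt n)$.*

*Proof.* (i) By (6), $G(\dot V-G)=\dot V^2/4-\pi^2h^2R^2$ is a polynomial. It differs from $\Pi$ by a function that vanishes at infinity, so it equals $\Pi$. Hence

$$
q=(1-\vartheta G)\{1-\vartheta(\dot V-G)\}.
$$

This gives $q(z_\mu)=0$. By (6), it also gives $q(t)=|1-\vartheta G(t+i0)|^2$ on $[t_-,t_+]$. In the interior of the interval, $G(t+i0)$ is not real. At the endpoints, $G(t_-)<0$ and $G(t_+)>G(z_\mu)=1/\vartheta$. Thus $q>0$ on the whole interval.

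(ii) Since $f$ is independent of $B$, Fact 2 and Chebyshev's inequality give $f'\varphi(B)f/n\xrightarrow{p}\int\varphi\,d\mu$. For nonreal $z$, let $G_n(z)=f'(zI-B)^{-1}f/n$. By the Sherman–Morrison formula,

$$
\frac1nf'(zI-K)^{-1}f=\frac{G_n(z)}{1-\vartheta G_n(z)}\xrightarrow{p}\frac{G(z)}{1-\vartheta G(z)}.
$$

The limit behaves like $1/z$ at infinity. Its only pole is $z_\mu$, with residue $e_\mu$. By (i), it extends continuously to $[t_-,t_+]$ from above, with imaginary part $\operatorname{Im}G(t+i0)/q(t)$. By Stieltjes inversion it is the transform of $\nu$, and $\nu$ has mass one. Since $\|K\|\le\vartheta+2$ with probability approaching one, the first limit follows.

The eigenvalues of $K$ interlace those of $B$. This gives the second limit. It also shows that all but the largest eigenvalue of $K$ lie in $[t_--o_P(1),t_++o_P(1)]$. Because $\nu$ has an atom at $z_\mu>t_+$, the largest eigenvalue must converge to $z_\mu$.

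(iii) Apply the identity $K^j-B^j=\sum_{i=0}^{j-1}K^{j-1-i}(K-B)B^i$ to $f$:

$$
B^jf=K^jf-\vartheta\sum_{i=0}^{j-1}\frac{f'B^if}{n}\,K^{j-1-i}f.
$$

Here $f'B^if/n\xrightarrow{p}\int t^id\mu$. Summing over the monomials of $\dot V$ gives $\dot V(B)f=\dot V(K)f-\vartheta\Pi(K)f+o_P(\sqrt n)$. □

To complete the reduced experiment, fix a bounded Lipschitz function $g$ and a constant $\sigma_0\in(0,\sigma_y)$. Let $\epsilon_d\sim N(0,\sigma_d^2I)$ and $\xi\sim N(0,I)$ be independent of each other and of $(B,f)$. Set

$$
\alpha=\tau/\sqrt n,\qquad \epsilon_y=\sigma_0\xi-\alpha\,g(B)\epsilon_d.\tag{7}
$$

Write $\kappa=\rho_0^2/\sigma_d^2$ and

$$
\mathcal I(g)=\int\Big(1-\frac{gq}{q+\kappa}\Big)^2d(\rho_0^2\nu+\sigma_d^2\mu).\tag{8}
$$

The atom at $z_\mu$ ensures that $\mathcal I(g)\ge\rho_0^2e_\mu>0$.

**Lemma A.6.** *The experiment defined by (4) and (7) is LAN in $\tau$, with information $\mathcal I(g)/\sigma_0^2$.*

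*Proof.* We have $Y=\alpha W+\sigma_0\xi$, where $W=D-g(B)\epsilon_d$. The vector $W$ is a function of $(f,K,D)$, whose law does not depend on $\tau$. We show that the likelihood ratio is asymptotically unchanged when $W$ is replaced by a function of $(K,D)$.

*Step 1: the posterior score.* The map $(B,f,\epsilon_d)\mapsto(K,f,D)$ has unit Jacobian. So the density of $f$ given $(K,D)$ is proportional to $e^{\Phi}$, where

$$
\Phi(x)=-\frac n2\operatorname{tr}V\Big(K-\frac{\vartheta xx'}n\Big)-\frac{\|x\|^2}2-\frac{\|D-\rho_0x\|^2}{2\sigma_d^2}.
$$

Its gradient at the true factor is

$$
S=\nabla\Phi(f)=\vartheta\dot V(B)f-f+\rho_0\epsilon_d/\sigma_d^2.
$$

Let $u$ be a random unit vector that is conditionally independent of $f$ given $(K,D)$. We claim that

$$
u'S=O_P(1).\tag{9}
$$

Replacing $f$ by $f\pm u$ changes the argument of $V$ from $B$ to $B+\Gamma$, where $\Gamma=-\vartheta(\pm fu'\pm uf'+uu')/n$. Thus $\|\Gamma\|_F^2=O_P(1/n)$. Since $V$ is a polynomial and $\|B\|=O_P(1)$,

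$$
\operatorname{tr}V(B+\Gamma)=\operatorname{tr}V(B)+\operatorname{tr}\{\dot V(B)\Gamma\}+O_P(1/n).
$$

It follows that $\Phi(f\pm u)-\Phi(f)=\pm u'S+O_P(1)$.

On the other hand, integrating over $f$ given $(K,D,u)$ yields $E\exp\{\Phi(f\pm u)-\Phi(f)\}=1$. By Markov's inequality, both differences are bounded above in probability. This proves (9).

*Step 2: the observable part of $W$.* By Lemma A.5(iii) and $\rho_0f=D-\epsilon_d$,

$$
\{q(K)+\kappa I\}\epsilon_d=q(K)D+\rho_0S+o_P(\sqrt n).
$$

Let $\omega=1/\max(q+\kappa,\kappa/2)$. By Lemma A.5(i) and (ii), $\omega(K)=\{q(K)+\kappa I\}^{-1}$ with probability approaching one.

Expanding in the eigenvectors of $K$ and $B$ shows that $\|g(K)-g(B)\|_F\le\mathrm{Lip}(g)\|K-B\|_F=O_P(1)$. Because $\epsilon_d$ is independent of $(B,K)$, we obtain $g(B)\epsilon_d=g(K)\epsilon_d+O_P(1)$. Hence

$$
W=\bar W-\rho_0\,(g\omega)(K)\,S+o_P(\sqrt n),\qquad \bar W=(1-gq\omega)(K)\,D.\tag{10}
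$$

Lemma A.5(ii) and the independence of $\epsilon_d$ from $(K,f)$ give $\|\bar W\|^2/n\xrightarrow{p}\mathcal I(g)$.

*Step 3: two posterior draws.* As in the cavity method (Talagrand (2011)), let $f^*$ be a conditionally independent copy of $f$ given $(K,D)$. Let $W^*$ be the corresponding copy of $W$.

Suppose that $x=O_P(\sqrt n)$ is conditionally independent of $f$ given $(K,D)$. Apply (9) to a unit vector in the direction of $(g\omega)(K)x$. Together with (10), this gives $x'(W-\bar W)=o_P(n)$. Taking $x=\bar W$ and $x=W^*$, and using the symmetry between the copies, we obtain

$$
\frac{W'\bar W}n\xrightarrow{p}\mathcal I(g),\qquad \frac{W^{*\prime}\bar W}n\xrightarrow{p}\mathcal I(g),\qquad \frac{W'W^*}n\xrightarrow{p}\mathcal I(g).\tag{11}
$$

*Step 4: the likelihood ratio.* Let $c_n=\tau/(\sigma_0\sqrt n)$ and $\ell(x)=\exp(c_n\xi'x-c_n^2\|x\|^2/2)$. Under $\tau=0$ we have $Y=\sigma_0\xi$, and the likelihood ratio is

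$$
\mathrm{LR}=E\{\ell(W)\mid K,D,\xi\}.
$$

Choose $C$ so that $\mathcal A=\{\max(\|W\|^2,\|\bar W\|^2)\le Cn\}$ has probability approaching one. Define $\mathcal A^*$ in the same way with $W^*$.

Split $\mathrm{LR}-\ell(\bar W)=E\{\ell(W)-\ell(\bar W)\mid K,D,\xi\}$ according to $\mathcal A$. Since $E_\xi\ell(x)=1$, the part from $\mathcal A^c$ has $L^1$ norm at most $2P(\mathcal A^c)\to0$. Since $E_\xi\{\ell(x)\ell(y)\}=e^{c_n^2x'y}$, the part from $\mathcal A$ has second moment

$$
E\Big[1_{\mathcal A\cap\mathcal A^*}\Big(e^{c_n^2W'W^*}-e^{c_n^2W'\bar W}-e^{c_n^2W^{*\prime}\bar W}+e^{c_n^2\|\bar W\|^2}\Big)\Big].
$$

This tends to zero by (11) and bounded convergence. Thus $\mathrm{LR}=\ell(\bar W)+o_P(1)$. Since $\log\ell(\bar W)=O_P(1)$,

$$
\log\mathrm{LR}=\tau\,\frac{\xi'\bar W}{\sigma_0\sqrt n}-\frac{\tau^2\mathcal I(g)}{2\sigma_0^2}+o_P(1).
$$

Finally, $\xi$ is independent of $\bar W$, so $\xi'\bar W/(\sigma_0\sqrt n)\xrightarrow{d}N(0,\mathcal I(g)/\sigma_0^2)$. □

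### A.4 Proofs of Theorems 2 and 3

Lemma A.3 holds along every sequence in $\mathcal P_n$. For $\theta>1$ and any $\eta\ge0$, it therefore gives $\overline\Sigma\le\Sigma_{FIV}/e(\theta)$, with $\hat\alpha_{PCA}$ meeting this bound. It remains to prove the lower bounds.

*The case $\theta=\infty$.* Fix any admissible $\Lambda$ and $T$, and let $\rho=(\rho_0,0,\dots,0)'$. Use the errors (7) with $g\equiv1$. They are i.i.d. and satisfy Assumption 3 for each fixed $\tau$ and all large $n$. Then $Y=\alpha\rho_0f+\sigma_0\xi$, where $f$ is the first column of $F$, and the law of $(F,D,Z)$ does not depend on $\tau$.

If $F$ is also observed, this is a Gaussian regression, which is LAN with information $\rho_0^2/\sigma_0^2$. Apply Fact 3, and let $M\to\infty$ and $\sigma_0\uparrow\sigma_y$. This gives $\underline\Sigma\ge\Sigma_{FIV}$, which proves both theorems in this case.

*The case $\theta<\infty$.* Fix $\vartheta>\max(\theta,1)$ and a regular $\mu$. Given $B$, the covariance of the errors (7) is within $O(n^{-1/2})$ of $\mathrm{diag}(\sigma_0^2,\sigma_d^2)\otimes I_n$, and $\mathrm{Var}(\epsilon_d)=\sigma_d^2I$. For each fixed $\tau$ and all large $n$, it therefore satisfies Assumption 3 if $\eta>0$. If $g$ is constant, it does so even for $\eta=0$.

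In either situation, combine Lemma A.1, Lemma A.6 and Fact 3. Letting $M\to\infty$ and $\sigma_0\uparrow\sigma_y$ gives

$$
\underline\Sigma\ge\sigma_y^2/\mathcal I(g).\tag{12}
$$

For Theorem 2, take $g=1+\kappa/q$ on $[t_-,t_+]$ and extend it continuously by constants. By Lemma A.5(i), $g$ is bounded and Lipschitz. The integrand in (8) vanishes on $[t_-,t_+]$ and equals one at $z_\mu$. Hence $\mathcal I(g)=\rho_0^2e_\mu$. By (12) and Lemma A.4, $\underline\Sigma\ge\Sigma_{FIV}/e(\vartheta)$. Letting $\vartheta\downarrow\theta$ completes the proof.

For Theorem 3, take $g\equiv1$. On $[t_-,t_+]$, we have $\rho_0^2\nu+\sigma_d^2\mu=\rho_0^2\kappa^{-1}(q+\kappa)\nu$. The same identity holds at $z_\mu$, where $q=0$. Thus

$$
\mathcal I(1)=\rho_0^2\int\frac{\kappa}{q+\kappa}\,d\nu<\rho_0^2,
$$

because $q>0$ on $[t_-,t_+]$ and $\nu$ gives this interval positive mass. By (12), $\underline\Sigma>\Sigma_{FIV}$. □

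### A.5 Proof of Theorem 4

We condition on the split.

(i) Work within one half and drop its subscript. The decomposition (5) applies, with $\tilde F-F=o_P(\sqrt n)$ and the eigenvalues of $N/p$ in $[a-o_P(1),b+o_P(1)]$. The ridgeless coefficient interpolates, and

$$
\|\hat\beta\|^2=D'(ZZ')^{-1}D=O_P(n/p)=o_P(1).
$$

Since $Z\Lambda=\tilde F\Psi$, the Woodbury identity gives

$$
\Lambda'\hat\beta-\rho=(\Psi^{-1}+\tilde F'N^{-1}\tilde F)^{-1}\big\{\tilde F'N^{-1}\epsilon_d+\tilde F'N^{-1}(F-\tilde F)\rho-\Psi^{-1}\rho\big\}.
$$

The inverse is $O_P(p/n)$. The first term in braces is $O_P(\sqrt n/p)$, because $\epsilon_d$ is independent of $(\tilde F,N)$. The second is $o_P(n/p)$. The third is $O(1/\psi)=o(n/p)$, because $\theta=\infty$. This proves (3).

(ii) Take $k=1$ and let $A=T_{12}T_{22}^{-1}$, so that $\|A\|\le b/a$. Gaussian conditioning gives $U_1=AU_2+\tilde U$. Here $\tilde U$ is independent of $(U_2,F,\epsilon)$, and its columns are independent and centered, with covariance at most $bI$. Thus $E(\|\tilde U\hat\beta_2\|^2\mid\hat\beta_2)\le bn\|\hat\beta_2\|^2$, and $\tilde U\hat\beta_2=o_P(\sqrt n)$.

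By (3), $U_2\hat\beta_2=D_2-F_2\Lambda'\hat\beta_2=\epsilon_{d,2}+o_P(\sqrt n)$. Therefore

$$
Z_1\hat\beta_2=F_1\rho+A\epsilon_{d,2}+o_P(\sqrt n).
$$

The inner products of $F_1\rho+A\epsilon_{d,2}$ with $\epsilon_{y,1}$ and with $D_1$ have means

$$
\frac n2\,\Omega_{yd}\chi_1\qquad\text{and}\qquad\frac n2\big(\|\rho\|^2+\Omega_{dd}\chi_1\big).
$$

Both are Gaussian quadratic forms in $O(n)$ variables, with coefficient and covariance matrices of bounded norm. Their variances are therefore $O(n)$. Taking the ratio proves the claim, and the case $k=2$ is symmetric.

(iii) The matrix $\mathcal H_n$ has entries $\pm1$ and satisfies $\mathcal H_n^2=nI$. Hence $T$ has eigenvalues $(a+b)(1\pm\phi)/2\in[a,b]$. For every split, $\|T_{12}\|_F^2=(a+b)^2\phi^2n/16$. Since $T_{22}\preceq(a+b)I$,

$$
\chi_1\ge\frac{2\|T_{12}\|_F^2}{n(a+b)}=\frac{(a+b)\phi^2}8,
$$

and the same bound holds for $\chi_2$. By (ii), both asymptotic biases have the sign of $\Omega_{yd}$ and are bounded away from zero. Their average is therefore bounded away from zero as well. □
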